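\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{result}{Result}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wait}{\mathsf{w}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Reg}{\operatorname{Regret}}
\allowdisplaybreaks

\title{Making the Fatal Mistakes Offline: Classical and Quantum Reinforcement Learning with Traps under a Generative Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for undiscounted reinforcement learning usually assume that every mistake can be undone. We ask whether this assumption can be dropped in the online-offline model of Ambainis, Doriguello and Lim, in which $\tau$ online steps pay for $O(\tau^\beta)$ calls to a simulator. We allow any finite Markov Decision Process (MDP), with unmarked traps and arbitrarily small transition probabilities, provided that the agent can wait in its initial state. The benchmark is the best policy that can always come back to that state. We prove that learning with an arbitrarily small risk of ruin is possible exactly when $\beta>1$ for classical agents, and exactly when $\beta>1/2$ for quantum agents. In particular, at $\beta=1$ every classical agent has \emph{linear} regret on some three-state MDP, while a quantum agent that accepts a lifetime risk $\delta$ has regret \emph{polylogarithmic} in the number of steps $T$. With $S$ states and $A$ actions, it pays $\widetilde{\Theta}(S^2A/\delta)$ for this safety. For every $\beta$ and large known $T$, we also determine the minimax expected regret in $S$, $A$ and $T$ up to logarithmic factors.
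\end{abstract}

\section{Introduction}

In reinforcement learning (RL), an agent collects rewards from an environment whose dynamics it does not know. The usual formalism is a Markov Decision Process (MDP)~\cite{puterman} $\langle\cS,\cA,p,r\rangle$ with $S$ states, $A$ actions, known rewards $r:\cS\times\cA\to[0,1]$ and unknown transition probabilities $p(\cdot|s,a)$. When the agent lives through a single trajectory, regret bounds normally require the MDP to be communicating or weakly communicating~\cite{ucrl,regal,scal}. Without such an assumption, trying an action may lead to a \emph{trap}, a set of states with no way back.

Ambainis, Doriguello and Lim~\cite{adl} introduced an RL model in which time spent in the environment earns access to a classical or quantum simulator of it, at a rate set by a budget parameter $\beta$. For $\beta\in[1,2)$ their quantum regret bounds are polylogarithmic in the number of steps $T$, while their classical bounds are polynomial. In the undiscounted setting they retain weak communication, so the simulator speeds up a task that was already possible without it.

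In this work we ask whether the simulator can replace weak communication: can the agent make all its fatal mistakes offline? A heuristic calculation suggests a sharp answer. After $t$ steps, $t^\beta$ classical samples can exclude a probability of ruin of about $t^{-\beta}$ per step, and as many quantum queries can exclude $t^{-2\beta}$. The remaining risks are summable when $\beta>1$ and when $\beta>1/2$, respectively. We prove that these thresholds are correct, although the agent is never told which states are traps, and we find the optimal cost of avoiding them. At $\beta=1$, the gap between $\sqrt T$ and $\operatorname{poly}\log T$ in~\cite{adl} becomes a gap between $T$ and $\operatorname{poly}\log T$.

\subsection{Preliminaries}

\textbf{Notations:} We write $e=(s,a)$ for a state-action pair, $p_e=p(\cdot|s,a)$, $p_e(W)=\sum_{s'\in W}p_e(s')$ and $u\cdot h=\sum_s u(s)h(s)$. The span of $h$ is $\operatorname{sp}(h)=\max h-\min h$, the indicator of a state $s$ is $\mathbf 1_s$, and $x_+=\max\{x,0\}$. Inequalities between functions are entrywise. The notation $\Ot(\cdot)$ hides factors polylogarithmic in the parameters of the statement. Constants may depend on the budget constants $c,\beta$ of Section~\ref{sec:model}.

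\textbf{Quantum Preliminaries:} The classical oracle $\mathcal C_p$ returns a sample from $p_e$ on input $e$. The quantum oracle is a unitary $\mathcal Q_p=\sum_e|e\rangle\langle e|\otimes U_e$, about which we are promised only that
\[
U_e|\bar0\rangle=\sum_{s'\in\cS}\sqrt{p_e(s')}\,|s'\rangle .
\]
A query is one use of $\mathcal Q_p$ or its inverse, possibly controlled. A \emph{job} is a query algorithm with classical input and output. We count queries only, and make no claim about the cost of other computation.

\textbf{MDP Preliminaries:} Every MDP in this paper starts in a state $o$ and has a known \emph{waiting action} $\wait$ with $p(o|o,\wait)=1$. Some assumption of this kind is needed, since the first move is made without any information.

An \emph{end component}~\cite{dealfaro} is a set of pairs that never lead outside its own states, and by means of which each of those states can reach every other. The union $\cE$ of all end components containing $o$ is again an end component. We call it the \emph{core} and write $\cS^\circ$ for its states. The core is a communicating MDP. It therefore has an optimal gain $g^\circ$ and bias $h^\circ$, and finite minimal expected times $\kappa(s)$ for reaching $o$~\cite{puterman}. These satisfy $\kappa(o)=0$ and, on $\cS^\circ$,
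\begin{equation}\label{eq:bellman}
g^\circ+h^\circ(s)=\max_{e=(s,a)\in\cE}\{r(e)+p_e\cdot h^\circ\},\qquad
\kappa(s)=1+\min_{e=(s,a)\in\cE}p_e\cdot\kappa\quad(s\neq o).
\end{equation}
The agent is given a number $K\ge\max\{1,\operatorname{sp}(h^\circ),\max\kappa\}$. Any $K\geq 1$ bounding the diameter of the core will do. The agent does not know the core, and nothing is assumed about the rest of the MDP.

Our benchmark is $g^\circ$. It equals the optimal gain $g^\ast(o)$ whenever some optimal policy can always return to $o$, and in particular in weakly communicating MDPs.\footnote{Without a known horizon one cannot compete with $g^\ast(o)$ in general. Suppose that waiting pays $1/2$, and that the agent may leave $o$ for good for a state that pays $1$ and leaks with probability $q$ into a worthless trap. An agent that does well for $q=0$ leaves by some fixed time with probability close to $1$. By continuity it also does so for small $q>0$, where leaving is wrong.} In all our lower bounds, $g^\circ=g^\ast(o)$.

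\section{Computing safe plans under a generative model}\label{sec:plans}

Near-optimal policies can be computed under a generative model by classical algorithms~\cite{sidford,zurek} and by quantum ones~\cite{wang,adl,doriguello}. Zurek and Chen~\cite{zurek} also treat general multichain MDPs, with a sample complexity that depends on a bound on the time spent in transient states. We have no such bound, because an action may lead to a trap with an arbitrarily small probability. We also need more than a good policy, since the agent must be able to abandon it when a better one is found. Following Moldovan and Abbeel~\cite{moldovan}, we take safety to mean the ability to return to the start.

\subsection{Plans}

Let $q\in(0,1/2]$ and $J=\lceil\log_2(1/q)\rceil$. Consider deterministic decision rules $d_1,\dots,d_{J+1}$ and functions $h_1,\dots,h_J:\cS\to[0,6K]$ and $h_{J+1}:\cS\to[0,B]$. Put
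\[
W_0=\cS,\qquad W_j=\{s:h_j(s)\ge3K\}\quad(1\le j\le J).
\]
These data form a \emph{$q$-plan} of \emph{gain} $g\in[0,1]$ and \emph{height} $B$ if the following hold.
\begin{enumerate}
\item[(P1)] $h_j(o)\ge6K$ for all $j$.
\item[(P2)] If $j\le J$, $s\ne o$ and $h_j(s)>0$, then $e=(s,d_j(s))$ satisfies
$h_j(s)\le-1+p_e\cdot h_j$ and $p_e(W_{j-1})\ge1-q$.
\item[(P3)] If $h_{J+1}(s)>0$, then $e=(s,d_{J+1}(s))$ satisfies
$h_{J+1}(s)\le r(e)-g+p_e\cdot h_{J+1}$ and $p_e(W_J)\ge1-q$.
\end{enumerate}
The \emph{trivial plan} has $h_j=6K\mathbf 1_o$ for all $j$, always waits, and has gain $0$.

To \emph{execute a plan for $n$ steps}, start at $o$ and alternate between two modes.
\begin{itemize}
\item \textbf{Work:} follow $d_{J+1}$ until $h_{J+1}$ vanishes or the execution has lasted $n$ steps.
\item \textbf{Retreat:} for the levels $j=J,\dots,1$ in turn, follow $d_j$ until $h_j$ vanishes. The whole retreat stops as soon as the state is $o$.
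\end{itemize}
The execution ends when a retreat finishes and at least $n$ steps have passed. An \emph{accident} occurs if a step taken with $d_j$ lands outside $W_{j-1}$, or if level $1$ ends away from $o$. We regard the execution as cut off at its first accident.

Each level thus gives one more chance of getting home. The next lemma shows that a constant chance per level is enough.

\begin{lemma}\label{lem:execute}
Execute a $q$-plan of gain $g$ and height $B$ for $n\ge12K$ steps. The expected length of the execution is at most $2n$, and an accident has probability at most $3nq$. For every $t$, the expected sum of $g^\circ-r$ over the first $t$ steps of the execution (or over all of them, if there are fewer) is at most $B+n(g^\circ-g)_+$.
\end{lemma}
\begin{proof}
Follow $d_j$, $j\le J$, from a state $s$, ignoring accidents, until the state is $o$ or $h_j$ vanishes. By (P2), $h_j$ minus the elapsed time is a submartingale. By optional stopping, the expected duration is at most $6K-h_j(s)$ and the probability of ending at $o$ is at least $h_j(s)/(6K)$. For $s\in W_j$, these bounds are $3K$ and $1/2$.

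Every period of work takes at least one step, and so does every level $j$ begun in $W_j\setminus\{o\}$. Before an accident, level $j$ therefore always begins in $W_j$. Hence a retreat has expected duration at most $3K(1+\frac12+\cdots)\le6K$, and it runs out of levels with probability at most $2^{-J}\le q$.

After step $n$, at most one retreat remains. Its current level and its later levels each account for at most $6K$ expected steps. The expected length is thus at most $n+12K\le2n$. Each step leaves its prescribed set with probability at most $q$, and there are at most $n$ retreats. This gives the bound $3nq$.

During work, $h_{J+1}$ plus the accumulated $r-g$ is a submartingale by (P3). If $s'$ denotes the state in which a period of work ends, the expected sum of $g-r$ over that period is at most $\E h_{J+1}(s')-6K$. The term $-6K$ pays for the following retreat, each step of which costs at most $1$. Moreover, $h_{J+1}(s')=0$ for every period but the last one counted, for which $h_{J+1}(s')\le B$. Finally, replacing $g$ by $g^\circ$ on at most $n$ steps of work adds at most $n(g^\circ-g)_+$.
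\end{proof}

\subsection{Query complexity}

\begin{result}\label{res:plan}
Let $q\in(0,1/2]$ and $0<\eta\le1/(8K)$. Each of the following algorithms outputs, with probability at least $1-q$, a $q$-plan of gain at least $g^\circ-9K\eta$. Each begins with $SA$ estimation jobs of $\Ot(S^2/\eta^2)$ classical or $\Ot(S/\eta)$ quantum queries.
\begin{enumerate}
\item[(a)] The \emph{exhaustive} algorithm then runs $\Ot(SA)$ jobs of $\Ot(1/q)$ classical or $\Ot(1/\sqrt q)$ quantum queries. Its plan has height $8K$.
\item[(b)] The \emph{sparse} algorithm then runs $\Ot(S)$ jobs of $\Ot(\sqrt{A/q})$ quantum queries. Its plan has height $1/\eta$.
\end{enumerate}
\end{result}
\begin{proof}
See Appendix~\ref{app:plans}.
\end{proof}

The drift inequalities in (P2) and (P3) need only a coarse, pessimistic estimate of $p$. The small parameter $q$ enters through a single kind of question, namely whether a given pair leaks out of a given set. This is why the terms involving $q$ carry no polynomial factor in $K$. The exhaustive algorithm asks this question about every pair. The sparse algorithm treats each level as a linear program whose constraints are known, but are present only if the corresponding pair does not leak. It solves this program by cutting planes and Grover search, in the way that Blikstad et al.~\cite{blikstad} find bipartite matchings.

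\section{Online learning of MDPs with traps}

We measure an agent by
\[
\Reg(T):=Tg^\circ-\E\sum_{t=1}^Tr(s_t,a_t).
\]
A small probability of ruin already makes this quantity linear in $T$, so we also need a version that excludes an unlikely failure. Realised rewards fluctuate by order $\sqrt T$, so this version must retain the expectation. We say that an agent has \emph{regret $R$ at risk $\delta$} on an MDP if there is a random time $\zeta\in\{0,1,\dots,\infty\}$ with
\[
\Pr[\zeta<\infty]\le\delta\qquad\text{and}\qquad
\E\sum_{t=1}^{\min\{T,\zeta\}}\big(g^\circ-r(s_t,a_t)\big)\le R(T)\quad\text{for all }T .
\]
The risk $\delta$ covers the whole infinite trajectory. The definition implies
\begin{equation}\label{eq:risk}
\Reg(T)\le R(T)+\delta T .
\end{equation}

In the classical setting, Kosoy~\cite{kosoy} and Plaut et al.~\cite{plaut} prove regret bounds under irreversible dynamics by letting the agent consult a mentor who knows how to act. A simulator supplies no such advice. It reveals a danger only when the corresponding rare transition is found. In the quantum setting, the polylogarithmic regret bounds of~\cite{zhong,adl} rely on resets, discounting or weak communication. Zhang, Wu and Lin~\cite{safe} study quantum linear bandits with safety constraints, which are either linear in the action or reported by an exact flag. Their problem has no state, and with linear constraints classical agents also have sublinear regret. We are not aware of earlier work on how much simulation is needed to learn in the presence of traps.

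\subsection{The RL model}\label{sec:model}

We use the model of~\cite{adl}, with fixed constants $c\ge1$ and $\beta\ge0$.
\begin{enumerate}
\item \textbf{Online phase:} the agent takes $\tau\ge1$ ordinary steps in the MDP, where it may choose $\tau$ adaptively. Only these steps count towards $T$ and the regret.
\item \textbf{Offline phase:} the agent then makes at most $c\tau^\beta$ queries to $\mathcal C_p$ (classical agent) or $\mathcal Q_p$ (quantum agent). The environment stays in its current state.
\end{enumerate}
Only classical information is carried from one offline phase to the next.\footnote{If quantum memory survived the online phases, then phases of length $1$ would supply one coherent query per step. Our upper bounds for $\beta=1$ would then hold for every $\beta\geq 0$.} The agent is never reset. To treat both kinds of agent together, let $b=\min\{\beta,1\}$ and
\begin{equation}\label{eq:alpha}
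(\alpha,N):=\begin{cases}(\beta,\ SA)&\text{(classical)},\\ (2\beta,\ S^{2b}A)&\text{(quantum)}.\end{cases}
\end{equation}

For $\beta>0$, any $U$ successive jobs of $Q$ queries each can be paid for by at most
\begin{equation}\label{eq:pay}
2(U^bQ)^{1/\beta}
\end{equation}
online steps. If $\beta\ge1$, use one phase of length $\lceil(UQ)^{1/\beta}\rceil$. If $\beta<1$, use $U$ phases of length $\lceil Q^{1/\beta}\rceil$.

\subsection{Our regret upper bound}

Algorithm~\ref{algo} uses epochs of doubling length, as in~\cite{adl}. Each epoch starts and ends at $o$, and pays for the plan of the next one. For $\alpha>1$ and a sufficiently large constant $C$, put $\lambda_n=\log_2^C(4SAn/\delta)$. Let $n_0\ge4$ be the least integer such that $n^{\alpha-1}\ge\lambda_{An}N/\delta$ for all real $n\ge n_0$. Then $n_0=\Ot((N/\delta)^{1/(\alpha-1)})$. Epoch $\ell$ has the parameters
\[
n=2^\ell,\qquad q=\frac{\delta}{10\ell^2n},\qquad \eta=\frac{\lambda_nS^2A}{n^{\min\{1,\alpha/2\}}},
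\]
and we call it \emph{active} if $n\ge n_0$ and $8K\eta\le1$.

\begin{algorithm}[t]
\caption{Online learning of MDPs with traps}\label{algo}
\begin{algorithmic}[1]
\Require $\cS$, $\cA$, $r$, initial state $o$, waiting action $\wait$, bound $K$, risk $\delta$.
\For{epoch $\ell=1,2,\dots$}
\State \textbf{Online:} if epoch $\ell$ is active, execute its plan for $2^\ell$ steps. Otherwise wait for $2^\ell$ steps.
\State \parbox[t]{0.9\linewidth}{\textbf{Offline} (interleaved with these steps): if epoch $\ell+1$ is active, compute its plan by Result~\ref{res:plan}, with its parameters $q,\eta$. Use the sparse algorithm if the agent is quantum and $2^{\ell+1}<An_0$, and the exhaustive algorithm otherwise.}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{result}\label{res:upper}
Let $\alpha>1$ and $\delta\in(0,1)$. On every MDP, Algorithm~\ref{algo} has regret
\[
R(T)=\Ot\Big((N/\delta)^{1/(\alpha-1)}+KS^2A\,T^{(1-\alpha/2)_+}\Big)
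\]
at risk $\delta$, and it visits $o$ infinitely often with probability at least $1-\delta$. In particular, a quantum agent with $\beta=1$ has $R(T)=\Ot\big(S^2A(K+1/\delta)\big)$.
\end{result}
\begin{proof}
We first check that the $n/2$ steps of the preceding epoch pay for the plan of an active epoch. Since $\eta\ge2A/n$ and $8K\eta\le1$, we have $12K\le n$. All factors hidden in Result~\ref{res:plan} are therefore polylogarithmic in $SAn/\delta$.

By \eqref{eq:pay}, the estimation jobs cost $\Ot((S^3A/\eta^2)^{1/\beta})$ steps classically and $\Ot((S^2A/\eta)^{1/\beta})$ steps quantumly. Both are $\Ot(n/\lambda_n^{1/\beta})$, which is at most $n/4$ for large $C$. The remaining jobs cost $\Ot((N/q)^{1/\alpha})$ steps for the classical algorithm and for the sparse quantum algorithm. This is at most $n/4$ for large $C$, because $n^{\alpha-1}\ge\lambda_nN/\delta$. For the exhaustive quantum algorithm, $N$ is replaced by $NA^{2b-1}\le NA^{\alpha-1}$. That algorithm is used only when $n/A\ge n_0$, in which case $n^{\alpha-1}\ge\lambda_nNA^{\alpha-1}/\delta$. It is thus affordable too.

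A \emph{mishap} is an accident, or the start of an epoch for which the algorithm of Result~\ref{res:plan} erred. The agent's behaviour after a mishap is immaterial. Let $\zeta$ be the number of steps taken up to the first mishap. The offline jobs are independent of the trajectory, so Lemma~\ref{lem:execute} gives
\[
\Pr[\zeta<\infty]\le\sum_\ell(3nq+q)\le\sum_\ell\frac{4\delta}{10\ell^2}\le\delta .
\]
If there is no mishap, then almost surely every epoch ends, and it ends at $o$.

Only epochs with $n\le T+1$ meet the first $T$ steps. Those with $n<n_0$ cost at most $2n_0$ in total. Any other inactive epoch costs at most $n\le8K\eta n$. An active epoch costs at most $B+9K\eta n$ by Lemma~\ref{lem:execute}. For a sparse plan, $B=1/\eta\le n/A$ and $n<An_0$, so these heights sum to at most $2n_0$. For an exhaustive plan, $B=8K$. The total is $O(n_0+K\log(2T)+K\sum_\ell\eta n)$, which is the stated bound.
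\end{proof}

\subsection{Our regret lower bounds}

All our lower bounds come from one construction. A \emph{hidden-action family} has $A\ge3$ actions and $m\ge S/4$ special states, different from $o$, called \emph{contexts}. Every action $a\neq\wait$ at $o$ leads to a uniformly random context, and contexts cannot be entered in any other way. Each context $i$ has a set $z_i\subseteq\cA\setminus\{\wait\}$ of one or two \emph{good} actions. Its other actions, except $\wait$, are \emph{bad}. The oracle block $U_{(i,a)}$ is a fixed unitary $U_{\rm good}$ if $a$ is good and a fixed unitary $U_{\rm bad}$ if $a$ is bad. Nothing else depends on $z=(z_i)_i$.

We take $U_{\rm bad}$ to be $U_{\rm good}$ followed by a plane rotation. Then $\theta:=\|U_{\rm good}-U_{\rm bad}\|$ is the distance between the two states they prepare. The sets $z_i$ are drawn independently, with size $1$ or $2$ with equal probability, and uniformly given their size.

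Among the first $T$ steps, let $G$ count the plays of good actions, $G_2$ those of them made at contexts with $|z_i|=2$, and $F$ the plays of bad actions.

\begin{lemma}\label{lem:hidden}
There is $\epsilon_0>0$, depending only on $c$, with the following property. Let $\alpha\ge1$, $T\ge S$ and $\theta^2T^\alpha\le\epsilon_0N$. Suppose that at most $L$ of the first $T$ steps can be spent at contexts, where $L\ge T/3$. Then every agent satisfies, on average over $z$,
\[
\E G_2\le2\,\E F+L/4\qquad\text{and}\qquad\E G\le11L/12 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\paragraph*{The cost of safety}

In the \emph{trap family}, the states are $o$, an absorbing state $\dagger$, and $m=S-2$ contexts. At a context, $\wait$ and the good actions lead to $o$. A bad action leads to $\dagger$ with probability $q$, and otherwise to $o$. The reward is $1$ if $a\ne\wait$ and $s\ne\dagger$, and $0$ otherwise. Hence $g^\circ=g^\ast(o)=1$, we may take $K=1$, and $\theta^2=2-2\sqrt{1-q}\le2q$.

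Let $t=2L\ge S$ satisfy $2qt^\alpha\le\epsilon_0N$, and let $G,G_2,F$ refer to the first $t$ steps. Split these steps into $L$ consecutive pairs. A pair earns total reward $2$ only if it contains a good or bad play. The probability of ruin is $\xi:=\Pr[s_{t+1}=\dagger]=q\,\E F$. No step has negative regret, so Lemma~\ref{lem:hidden} gives, on average over $z$ and for all $T\ge t$,
\begin{equation}\label{eq:trap}
\Reg(T)\ \ge\ L-\E G-\E F+\xi(T-t)\ \ge\ \frac t{24}-\frac\xi q+\xi(T-t).
\end{equation}

\begin{result}\label{res:lower}
\begin{enumerate}
\item[(a)] Let $\alpha\ge1$, $S,A\ge3$ and $0<\delta\le1/100$. Suppose that an agent has regret $R(T)=o(T)$ at risk $\delta$ on every MDP with $S$ states, $A$ actions and $K=1$, where $R$ may depend on the MDP. Then for every even $t\ge S$ with $t^{\alpha-1}\le\epsilon_0N/(96\delta)$, one of these MDPs has $R(t)\ge t/100$.
\item[(b)] Let $\alpha\le1$. There is $\delta_0>0$, depending only on $c$, such that every agent has $\limsup_{T\to\infty}\Reg(T)/T>\delta_0$ on some MDP with three states, three actions and $K=1$.
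\end{enumerate}
\end{result}
\begin{proof}
(a) Use the trap family with $q=48\delta/t$, so that $2qt^\alpha\le\epsilon_0N$. By \eqref{eq:risk}, $\limsup_T\Reg(T)/T\le\delta$ on each member. Letting $T\to\infty$ in \eqref{eq:trap} gives $\xi\le\delta$. Taking $T=t$ instead, some member has $\Reg(t)\ge t/48$. On that member, $R(t)\ge t/48-\delta t\ge t/100$.

(b) Increasing $\beta$ only helps the agent, so assume $\alpha=1$. Let $\delta_0=\min\{1/100,\epsilon_0/96\}$, and suppose that the limit superior is at most $\delta_0$ on all the MDPs in question. Take $S=A=3$, any even $t=2L\ge4$, and $q=48\delta_0/t$. As in (a), $\xi\le\delta_0$, so $\E F\le L/24$. Lemma~\ref{lem:hidden} then gives $\E G_2\le L/3$.

With probability $1/2$, both non-waiting actions of the only context are good. Call this MDP $M^\star$. On $M^\star$ we get $\E G\le2L/3$ and $F=0$, hence $\Reg(t)\ge t/6$. Neither $M^\star$ nor its oracle depends on $t$, so letting $t\to\infty$ gives a contradiction.
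\end{proof}

By Results~\ref{res:upper} and~\ref{res:lower}(b), sublinear regret at every risk $\delta>0$ is achievable if and only if $\alpha>1$. By Result~\ref{res:lower}(a), the term $(N/\delta)^{1/(\alpha-1)}$ in Result~\ref{res:upper} is optimal up to logarithmic factors whenever it exceeds a constant multiple of $S$. In particular, the polynomial dependence on $1/\delta$ is unavoidable.

\paragraph*{Expected regret with a known horizon}

\begin{result}\label{res:minimax}
Let $S,A\ge3$ and $K\geq 1$, and let $T$ be known and at least a suitable polynomial in $S,A,K$, whose degree depends on $\beta$. The minimax value of $\Reg(T)$ is $\Theta(T)$ if $\alpha\le1$, and $\widetilde\Theta\big((NT)^{1/\alpha}\big)$ if $\alpha>1$.
\end{result}
\begin{proof}
For the upper bound with $\alpha>1$, apply Result~\ref{res:upper} and \eqref{eq:risk} with $\delta=(NT)^{1/\alpha}/T$. Both $\delta T$ and $(N/\delta)^{1/(\alpha-1)}$ then equal $(NT)^{1/\alpha}$. The remaining term is of lower order because $1/\alpha>(1-\alpha/2)_+$.

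For the lower bound we may assume $\alpha\ge1$. Use the trap family with $q=2/T$, and let $t$ be the largest even integer not exceeding $\min\{T/2,(\epsilon_0NT/4)^{1/\alpha}\}$. Then $t\geq S$ and $2qt^\alpha\le\epsilon_0N$. Since $T-t\ge1/q$, inequality~\eqref{eq:trap} gives $\Reg(T)\ge t/24$.
\end{proof}

\paragraph*{MDPs without traps}

Lower bounds in the online-offline model were left open in~\cite{adl}. Lemma~\ref{lem:hidden} also yields one for communicating MDPs.

\begin{result}\label{res:free}
Let $\alpha\ge1$, $S\ge4$, $A\ge3$ and $T=3L\ge S$ with $L$ an integer. Every agent has $\Reg(T)=\Omega(\min\{T,\sqrt N\,T^{1-\alpha/2}\})$ on some communicating MDP with $K=2$.
\end{result}
\begin{proof}
Take the states $o,\oplus,\ominus$ and $S-3$ contexts. At a context, good actions lead to $\oplus$ with probability $1/2+\varepsilon$, and all other actions do so with probability $1/2$. The remaining probability goes to $\ominus$. Both $\oplus$ and $\ominus$ lead to $o$, and the reward is $\mathbf 1_\oplus$. The optimal gain is $(1/2+\varepsilon)/3$, the bias has span $1$, $\max\kappa=2$, and $\theta\le2\varepsilon$.

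There are at most $L$ context visits in the first $T$ steps, so the expected reward is at most $L/2+\varepsilon\,\E G$. Hence $\Reg(T)\ge\varepsilon(L-\E G)$. For $\varepsilon=\min\{\frac14,\frac12\sqrt{\epsilon_0N/T^\alpha}\}$, Lemma~\ref{lem:hidden} bounds this below by $\varepsilon T/36$.
\end{proof}

\begin{table}[t]
\centering
\caption{Regret in the online-offline model, up to logarithmic factors. The middle columns are tight in the ranges given after Result~\ref{res:lower} and in Result~\ref{res:minimax}. The last column is the lower bound of Result~\ref{res:free} for large $T$.}
\label{table}
\def\arraystretch{1.4}
\begin{tabular}{|l|c|c|c|}
\hline
Agent & Traps, cost of risk $\delta$ & Traps, known $T$ & No traps, at least\\ \hline
Classical, $\beta\le1$ & linear regret for $\delta\le\delta_0$ & $T$ & $\sqrt{SAT}$\\ \hline
Classical, $\beta>1$ & $(SA/\delta)^{1/(\beta-1)}$ & $(SAT)^{1/\beta}$ & $\sqrt{SA}\,T^{1-\beta/2}$\\ \hline
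Quantum, $\beta\le\frac12$ & linear regret for $\delta\le\delta_0$ & $T$ & $\sqrt{SAT}$\\ \hline
Quantum, $\frac12<\beta\le1$ & $(S^{2\beta}A/\delta)^{1/(2\beta-1)}$ & $S(AT)^{1/(2\beta)}$ & $S^\beta\sqrt A\,T^{1-\beta}$\\ \hline
Quantum, $\beta\ge1$ & $(S^2A/\delta)^{1/(2\beta-1)}$ & $(S^2AT)^{1/(2\beta)}$ & $S\sqrt A\,T^{1-\beta}$\\ \hline
\end{tabular}
\end{table}

Table~\ref{table} collects these bounds. Its last column agrees in $S$, $A$ and $T$ with the undiscounted rates stated in~\cite{adl} for classical agents with $1\le\beta\le2$ and for quantum agents with $\beta=1$. The quantum rate there is derived under a span-contraction assumption, which we do not impose. Without traps, the polynomial gap in $T$ between the classical and quantum bounds of~\cite{adl} closes at $\beta=2$. With traps, Result~\ref{res:minimax} gives a polynomial quantum advantage for every $\beta>1/2$.

\section{Conclusions and future work}

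Given a waiting action, a simulator can replace weak communication exactly when it excludes hazards faster than the agent is exposed to them. This needs a superlinear budget classically, but only a budget exponent above $1/2$ quantumly. For $\beta\in(1/2,1]$, quantum access therefore decides whether safe learning is possible at all.

Several questions remain. We did not optimise the factor $KS^2A$ in the second term of Result~\ref{res:upper}, and Result~\ref{res:free} suggests that its dependence on $S$ and $A$ should be $\sqrt N$. Our agent is also given $K$, and it would be useful to know the price of adapting to it. Finally, with a known horizon one may try to compete with policies that leave the core on purpose.

\appendix

\section{Algorithms for safe plans}\label{app:plans}

Here we prove Result~\ref{res:plan}. We use three known results.

\begin{fact}[Amplitude amplification~\cite{bbht,bhmt}]\label{fact:amp}
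Consider a quantum circuit with classical output, a known set $Y$ of outputs, and $M\in\mathbb N$. There is an algorithm that uses the circuit and its inverse $O(M)$ times, and either outputs an element of $Y$ or reports failure. It succeeds with probability at least $1/4$ if the circuit's output lies in $Y$ with probability at least $1/M^2$. It outputs each $y\in Y$ with at most $O(M^2)$ times the probability with which the circuit does.
\end{fact}

\begin{fact}[Distribution estimation]\label{fact:est}
For any pair $e$, one can estimate $p_e$ to $\ell_\infty$-error $\epsilon$ with probability $1-\rho$ using $\Ot(1/\epsilon^2)$ classical queries (by Hoeffding's inequality) or $\Ot(1/\epsilon)$ quantum queries~\cite{apeldoorn}. The hidden factors are polylogarithmic in $S/(\epsilon\rho)$.
\end{fact}

\begin{fact}[{\cite{grunbaum}}]\label{fact:grunbaum}
A half-space that does not contain the centroid of a convex body in its interior contains at most a fraction $1-1/\mathrm e$ of the body's volume.
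\end{fact}

\subsection{Finding pairs that do not leak}

Fix $q$ and a set $W\subseteq\cS$. Call a pair $e$ \emph{$W$-closed} if $p_e(W)=1$, and \emph{$W$-tight} if $p_e(W)\ge1-q$. Let $Z$ denote the set of $W$-closed pairs.

A \emph{leak test} looks for a successor of $e$ outside $W$, and accepts $e$ if it finds none. It always accepts a $W$-closed pair. With $O(q^{-1}\log(1/\rho))$ samples, or $O(q^{-1/2}\log(1/\rho))$ quantum queries by Fact~\ref{fact:amp}, it accepts a pair that is not $W$-tight with probability at most $\rho$.

A \emph{block search} receives at most $A$ pairs. It either returns one that is $W$-tight, or reports correctly that none is $W$-closed. To implement it, consider the circuit that picks a uniformly random pair of the block and runs a leak test with error $\rho^2/A$. Apply Fact~\ref{fact:amp} to its accepting outputs with $M=\lceil\sqrt A\rceil$, and repeat $O(\log(1/\rho))$ times. If the block contains a $W$-closed pair, some pair is returned with probability at least $1-\rho$. The probability of returning a pair that is not $W$-tight is $O(\rho^2\log(1/\rho))$. A block search is thus one job of $\Ot(\sqrt{A/q})$ queries, with error $O(\rho)$.

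\begin{lemma}\label{lem:lp}
Suppose we are given a compact convex set $\cK\subseteq[0,D]^\nu$, a non-constant affine function $\phi:\cK\to[0,1]$, a closed half-space $H_e$ for every pair $e$, and $\epsilon\in(0,1/2]$. Write $\cK_C=\cK\cap\bigcap_{e\in C}H_e$, and assume that $\cK_{\cS\times\cA}$ contains a cube of side $1$. Then $S+O(\nu\log(D/\epsilon))$ block searches, if none of them errs, produce a set $C$ of $W$-tight pairs such that some $y\in\cK_{C\cup Z}$ satisfies $\phi(y)\le\min_{\cK_C}\phi+\epsilon$.
\end{lemma}
\begin{proof}
Maintain a convex set, initially $\cK$. Label every pair as undecided, accepted or discarded, with all pairs undecided at first. While the convex set has volume at least $\epsilon^\nu$, perform the following round.

Let $y$ be its centroid. Split the undecided pairs $e$ with $y\notin H_e$ into blocks of size $A$, the last of which may be smaller, and search the blocks in turn. If a search returns nothing, discard its whole block. If it returns a pair $e$, accept $e$, intersect the convex set with $H_e$, and end the round. If no block is left, intersect the convex set with $\{\phi\le\phi(y)\}$. We call this last case an objective cut at $y$.

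By Fact~\ref{fact:grunbaum}, there are $O(\nu\log(D/\epsilon))$ rounds. At most $S$ full blocks are ever discarded, and each round has at most one other search.

Let $C$ be the final set of accepted pairs. No pair of $C\cup Z$ is ever discarded. At an objective cut, $y$ lies in $H_e$ for every pair $e$ not yet discarded, so $y\in\cK_{C\cup Z}$. Now shrink the given cube by the factor $\epsilon$ towards a minimiser of $\phi$ on $\cK_C$. The shrunken cube lies in $\cK_C$ and has volume $\epsilon^\nu$, and on it $\phi\le\min_{\cK_C}\phi+\epsilon$. One of its points must have been removed, and only an objective cut can have removed it. The point $y$ of that cut is as required.
\end{proof}

\subsection{Proof of Result~\ref{res:plan}}

We give each job an error probability equal to $q$ divided by an upper bound on the number of jobs, and assume from now on that no job errs.

\paragraph{A pessimistic model.}
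Estimate each $p_e$ to $\ell_\infty$-error $\eta/(2S)$ by Fact~\ref{fact:est}. Subtract $\eta/(2S)$ from every entry and take the positive part. The resulting vector is at most $p_e$ and has mass at least $1-\eta$. Scale it down to a vector $u_e$ of mass exactly $1-\eta$. For every $h\ge0$,
\begin{equation}\label{eq:model}
p_e\cdot h-\eta\|h\|_\infty\le u_e\cdot h\le p_e\cdot h .
\end{equation}

Given a set $C$ of pairs, a payoff $f$, an obstacle $\omega:\cS\to[0,B]$ and a cap $B$, consider the operator
\[
(\mathcal Th)(s)=\min\Big\{B,\ \max\Big\{\omega(s),\ \max_{e=(s,a)\in C}\{f(e)+u_e\cdot h\}\Big\}\Big\}.
\]
The cap plays the role of the span truncation in~\cite{scal}. This operator is monotone and a $(1-\eta)$-contraction in the $\ell_\infty$-norm, so it has a unique fixed point. Every $v$ with $v\le\mathcal Tv$ lies below the fixed point, and every $v$ with $v\ge\mathcal Tv$ lies above it. We use two cases:
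\begin{itemize}
\item $h^{\rm ret}_C$ is the fixed point for $f=-1$, $\omega=6K\mathbf 1_o$ and cap $6K$.
\item $h^g_C$ is the fixed point for $f=r-g$, $\omega=0$ and cap $B$. Here $B=8K$ in the exhaustive algorithm, and $B=1/\eta\ge8K$ in the sparse one.
\end{itemize}

We claim that if $C\supseteq\cE$, then
\begin{equation}\label{eq:core}
h^{\rm ret}_C\ge4K\ \text{ on }\cS^\circ,\qquad h^g_C(o)\ge7K\ \text{ for all }g\le g^\circ-8K\eta .
\end{equation}
For the first claim, let $v=6K-2\kappa$ on $\cS^\circ$ and $v=0$ elsewhere. At $s\in\cS^\circ\setminus\{o\}$, the minimising pair $e$ in \eqref{eq:bellman} satisfies $-1+u_e\cdot v\ge-1+v(s)+2-6K\eta\ge v(s)$ by \eqref{eq:model}. At all other states $v=\omega$. Hence $v\le\mathcal Tv$.

For the second claim, let $v=7K+h^\circ-\min h^\circ\le8K$ on $\cS^\circ$ and $v=0$ elsewhere. At $s\in\cS^\circ$, the maximising pair $e$ in \eqref{eq:bellman} satisfies $r(e)-g+u_e\cdot v\ge v(s)+g^\circ-g-8K\eta\ge v(s)$. Again $v\le\mathcal Tv$.

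\paragraph{The common structure.}
For $j=1,\dots,J+1$, both algorithms find a set $C_j$ of $W_{j-1}$-tight pairs. For $j\le J$ they put $h_j=h^{\rm ret}_{C_j}$, which determines $W_j$. They then put $h_{J+1}=h^g_{C_{J+1}}$ for the largest $g\in[0,1]$ such that $h^g_{C_{J+1}}(o)\ge6K$. The fixed point is continuous in $g$, so there is a largest such $g$ if there is any. If there is none, they output the trivial plan.

Wherever $h_j(s)$ exceeds its obstacle, some pair $e=(s,a)\in C_j$ satisfies $h_j(s)\le f(e)+u_e\cdot h_j\le f(e)+p_e\cdot h_j$. Set $d_j(s)=a$. This gives (P1)--(P3) and the stated heights. It remains to choose the sets $C_j$ and to bound the gain.

We show inductively that $\cS^\circ\subseteq W_j$, which is clear for $j=0$. Given $\cS^\circ\subseteq W_{j-1}$, the set $Z$ of $W_{j-1}$-closed pairs contains $\cE$.

\paragraph{The exhaustive algorithm.}
Run a leak test with $W=W_{j-1}$ on every pair, and let $C_j$ be the set of accepted pairs. Then $C_j\supseteq Z\supseteq\cE$. By \eqref{eq:core}, $\cS^\circ\subseteq W_j$ for $j\le J$, and the gain is at least $g^\circ-8K\eta$. There are $(J+1)SA$ tests. This proves (a).

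\paragraph{The sparse algorithm, levels $j\le J$.}
Apply Lemma~\ref{lem:lp} with $W=W_{j-1}$ and
\[
\cK=\{h\in[0,7K]^{\cS}:h(o)\ge6K\},\qquad H_{(s,a)}=\{h:h(s)\ge-1+u_{(s,a)}\cdot h\}.
\]
Take $\phi(h)=\sum_sh(s)/(7KS)$ and $\epsilon=1/(7KS)$. The cube $[6K,6K+1]^{\cS}$ satisfies all constraints. Let $C_j$ and $y$ be the set and the point given by the lemma.

The cap $6K$ is never binding in the definition of $h^{\rm ret}_C$. For every $C$, the function $h^{\rm ret}_C$ is therefore the least element of $\cK_C$. Hence $y\ge h^{\rm ret}_Z$, $y\ge h_j$ and $\sum_s(y(s)-h_j(s))\le1$. It follows from \eqref{eq:core} that $h_j\ge y-1\ge4K-1\ge3K$ on $\cS^\circ$. Thus $\cS^\circ\subseteq W_j$.

\paragraph{The sparse algorithm, level $J+1$.}
Apply Lemma~\ref{lem:lp} with $W=W_J$ and
\begin{gather*}
\cK=\{(g,h)\in[0,3]\times[0,1/\eta]^{\cS}:h(o)\le6K\},\\
H_{(s,a)}=\{(g,h):h(s)\ge r(s,a)-g+u_{(s,a)}\cdot h\}.
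\end{gather*}
Take $\phi=g/3$ and $\epsilon=\eta/3$. The cube $[2,3]\times[0,1]^{\cS}$ satisfies all constraints. Let $C=C_{J+1}$ and $y=(g',h')$ be given by the lemma.

Since $y\in\cK_Z$, we have $h_Z^{g'}(o)\le h'(o)\le6K$. By \eqref{eq:core}, $g'>g^\circ-8K\eta$. Every point of $\cK_C$ therefore has $g\geq g'-\eta>g_1:=g^\circ-9K\eta$.

If $g_1<0$, any plan has the required gain. Otherwise consider $h=h_C^{g_1}$. Its cap is not binding, because $r(e)-g_1+u_e\cdot h\le1+(1-\eta)/\eta=1/\eta$. So $(g_1,h)$ lies in $H_e$ for all $e\in C$. As it does not lie in $\cK_C$, we must have $h(o)>6K$. The gain of the output is thus at least $g_1$.

Each of the $J+1$ levels uses $\Ot(S)$ block searches. This proves (b).\qed

\section{Lower bound for hidden-action families}\label{app:lower}

Here we prove Lemma~\ref{lem:hidden}. We control short offline phases by the hybrid argument~\cite{bbbv}, and long ones by the adversary method~\cite{adversary}. Ambainis, Gily\'en and Kokainis~\cite{agk} similarly track distances between transcript distributions for algorithms made of quantum blocks of bounded length. Here the agent chooses the lengths of the blocks, and pays for them with online steps.

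Write $\Hel^2(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}=\frac12\|\sqrt P-\sqrt Q\|_2^2$ for the squared Hellinger distance. We need the following variant of its approximate subadditivity, for which see~\cite{jayram}.

\begin{lemma}\label{lem:hellinger}
Let $P,Q$ be distributions on the leaves of a finite rooted tree. For an internal node $y$, let $P(y),Q(y)$ be the probabilities of reaching it, and let $\Hel^2(y)$ be the squared Hellinger distance between the two conditional laws of the next node. Then
\[
\Hel^2(P,Q)\le5\sum_y\min\big\{\sqrt{P(y)Q(y)},\,2P(y)\big\}\,\Hel^2(y).
\]
\end{lemma}
\begin{proof}
Telescoping gives $\Hel^2(P,Q)=\sum_y\sqrt{P(y)Q(y)}\,\Hel^2(y)$. Prune each branch at its first node with $Q(y)>4P(y)$. Let $\Hel_0^2$ be the part of the sum coming from internal nodes of the pruned tree. At these nodes $\sqrt{PQ}\le2P$, so $\Hel_0^2$ is at most the sum in the statement. It is also the squared Hellinger distance between the laws on the leaves of the pruned tree.

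The subtree of a pruning node $y$ contributes at most $\sqrt{P(y)Q(y)}\le2(\sqrt{Q(y)}-\sqrt{P(y)})^2$ to the telescoping sum. These contributions add up to at most $4\Hel_0^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}]
We may fix the agent's classical coins. Its interaction up to step $T$ is then a tree of \emph{experiments}, each of which is a circuit with some number $k$ of queries followed by a measurement. An online step or a classical sample is an experiment with $k=1$. A quantum offline phase is one with $k\le c\tau^\beta$, after deferring its measurements. Let $P_z$ be the law of the transcript.

An \emph{edge} is a triple $(z,z',e)$ with $e=(i,a)$, where $|z_i|=1$ and $z'$ is obtained from $z$ by making the bad action $a$ good at context $i$. For every edge,
\[
\Pr[z']=\mu\Pr[z],\qquad\text{where}\quad\mu=\frac2{A-2}\le\min\Big\{2,\frac6A\Big\}.
\]
Give the edge the weight $\Pr[z']$. These weights sum to $m$. Define
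\[
\mathcal H=\sum_{(z,z',e)}\Pr[z']\,\Hel^2(P_z,P_{z'}).
\]

\emph{One experiment.} Fix a node $y$ whose circuit makes $k$ queries. Let $\psi_z^j$ be the state before query $j$, and $\psi_z$ the final state. Let $\Pi_e$ project the query register onto $e$, and put $w_{z,e}=\sum_j\|\Pi_e\psi_z^j\|^2$. Then $\sum_ew_{z,e}\le k$.

Along an edge, the two oracles differ only in block $e$, and there by $\theta$ in norm. Replacing the queries one at a time gives $\|\psi_z-\psi_{z'}\|\le\theta\sum_j\|\Pi_e\psi^j_z\|\le\theta\sqrt{kw_{z,e}}$. Also, query $j$ changes the inner product of the two runs by at most $\theta\|\Pi_e\psi_z^j\|\|\Pi_e\psi_{z'}^j\|$. Since $\Hel^2(y)\le1-|\langle\psi_z|\psi_{z'}\rangle|$, we obtain
\begin{equation}\label{eq:one}
\Hel^2(y)\le\tfrac12\theta^2k\,w_{z,e}\qquad\text{and}\qquad\Hel^2(y)\le\theta\sqrt{w_{z,e}\,w_{z',e}} .
\end{equation}

Put $x=k\theta\sqrt\mu$ and $\Pr[y]=\sum_z\Pr[z]P_z(y)$. An edge is determined by $(z,e)$, and also by $(z',e)$. The first bound in \eqref{eq:one} gives
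\[
\sum_{(z,z',e)}\Pr[z']\,2P_z(y)\Hel^2(y)\le\mu\theta^2k\sum_z\Pr[z]P_z(y)\sum_ew_{z,e}\le\Pr[y]\,x^2 .
\]
For the second bound, write $\Pr[z']=\sqrt{\mu\Pr[z]\Pr[z']}$ and use the AM--GM inequality:
\begin{align*}
\sum_{(z,z',e)}\Pr[z']\sqrt{P_z(y)P_{z'}(y)}\,\Hel^2(y)
&\le\frac{\theta\sqrt\mu}2\sum_{(z,z',e)}\big(\Pr[z]P_z(y)w_{z,e}+\Pr[z']P_{z'}(y)w_{z',e}\big)\\
&\le\Pr[y]\,x .
\end{align*}
By Lemma~\ref{lem:hellinger}, $\mathcal H\le5\,\E\sum\min\{x,x^2\}$, where the sum runs over the experiments performed.

\emph{The budget.} A classical agent has $\beta=\alpha\ge1$, so it performs at most $(1+c)T^\beta$ experiments, all with $k=1$. Hence
\[
\mathcal H/m\le5(1+c)\mu\theta^2T^\alpha/m\le120(1+c)\epsilon_0 .
\]
A quantum agent has $b\in[1/2,1]$, so $\min\{x,x^2\}\le x^{1/b}$. The lengths of the online phases sum to at most $T$, and $\beta/b\ge1$. Therefore $\sum k^{1/b}\le T+c^2\sum\tau^{\beta/b}\le(1+c^2)T^{\beta/b}$. For $\epsilon_0\le1/96$, this gives
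\[
\frac{\mathcal H}m\le5(1+c^2)\left(\frac{\mu\theta^2T^\alpha}{m^{2b}}\right)^{1/(2b)}\le5(1+c^2)\sqrt{96\epsilon_0}.
\]
Choose $\epsilon_0$ so small that $\mathcal H/m\le48^{-2}$ in both cases.

\emph{Counting plays.} Let $X_e$ be the number of online plays of $e=(i,a)$. Each step enters context $i$ with conditional probability at most $1/m$. So $X_e$ is stochastically dominated by a binomial variable with parameters $T$ and $1/m$. As $T\ge m$, we have $\E_zX_e^2\le2(T/m)^2$ for every $z$. By Cauchy--Schwarz,
\[
\E_{z'}X_e-\E_zX_e\le\Big(\sqrt{\E_zX_e^2}+\sqrt{\E_{z'}X_e^2}\Big)\big\|\sqrt{P_z}-\sqrt{P_{z'}}\big\|_2\le\frac{4T}m\,\Hel(P_z,P_{z'}).
\]
Sum this over the weighted edges. The terms $\E_{z'}X_e$ add up to $\E G_2$, and the terms $\E_zX_e$ add up to at most $\mu\,\E F$. Another application of Cauchy--Schwarz gives
\[
\E G_2\le2\,\E F+4T\sqrt{\mathcal H/m}\le2\,\E F+T/12\le2\,\E F+L/4 .
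\]
This is the first claim.

Finally, let $V\le L$ count the context visits, and $V_2$ the visits to contexts with $|z_i|=2$. If there are $m_2$ such contexts, then $\E_zV_2=(m_2/m)\E_zV$, because contexts are entered uniformly at random. Since $\E m_2=m/2$, we get $\E V_2\ge L/2-\E[L-V]$. On the other hand, $V_2\le G_2+(V-G)$ and $F\le V-G$. Together with the first claim,
\[
L/2\le\E[L-V]+3\,\E[V-G]+L/4\le3\,\E[L-G]+L/4 ,
\]
so $\E G\le11L/12$.
\end{proof}

\end{document}
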